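# Asymptotically Optimal Refining Triangulations for Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Eaves–Saigal algorithm pivots in a triangulation of $R^n\times(0,1]$ whose simplices shrink toward the bottom. On the usual triangulation $J_3$, it takes at least $n+1$ pivots to halve the grid size. We determine, asymptotically in $n$, how much better a triangulation fixed in advance can do. For an affine mapping whose zero is uniformly distributed in a cube, the least possible average number of pivots on simplices of size greater than $\varepsilon$ is
$$(2+o(1))\,\frac{n}{\log n}\,\log\frac1\varepsilon ,$$
where first $\varepsilon\to0$ and then $n\to\infty$. The triangulation that attains this bound preserves global convergence under Merrill's boundary condition. Under that condition and for large $n$, almost every translate of it gives the same rate on a given nonlinear mapping whose Jacobian is Lipschitz and is nonsingular at the zeros. No restarts or Newton steps are used.

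## 1. Introduction

Let $\ell$ map $R^n$ into itself. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\log$ for the natural logarithm. This paper concerns the algorithm of Eaves [6] and Eaves and Saigal [7], which finds a zero of $\ell$ by complementary pivoting through smaller and smaller simplices. A pivot requires at most one evaluation of $\ell$, and the accuracy that can be guaranteed is governed by the size of the current simplex. The basic question of efficiency is how quickly pivoting can reduce this size.

Saigal [15] and Saigal and Todd [16] obtain superlinear convergence for smooth mappings by moving and rescaling the triangulation during the computation. They use the numerical values of $\ell$ to predict the zero and to center a simplex on it, so that each later stage takes exactly $n+1$ pivots [16, Theorems 3.4 and 3.6]. We ask what about $n$ pivots can accomplish when the triangulation must be chosen before anything is known about the zero.

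On Todd's triangulation $J_3$ [17], [18], they gain a factor of at most two. Triangulations with larger refinement factors were constructed by van der Laan and Talman [10], Shamir [14], Kojima and Yamamoto [9], Broadie and Eaves [3] and Dang [5], among others. A larger factor helps only if the number of pivots between levels stays small. We know of no earlier fixed triangulation that needs $o(n)$ pivots per halving on average, nor of a sharp lower bound valid for all triangulations.

We show that the best factor for $n$ pivots is $n^{1/2+o(1)}$ on average (Theorem 2.1). The average is taken over the location of the zero of an affine mapping, in the spirit of Todd's directional density [17]. Thus $J_3$ misses the optimum by a factor of order at least $\log n$.

The rate carries over to regular zeros of nonlinear mappings, for large $n$ and outside a null set of locations (Theorem 6.1). With a Lipschitz Jacobian, every $n$ pivots then divide the error bound by $n^{1-o(1)}$. This is linear convergence with exponent about $(\log n)/n$ per evaluation. The same quantity appears as the best efficiency of the methods of [16] in the sense of Brent [2], where it measures the growth of the logarithm of the number of correct digits.

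The construction starts from the fact that a ratio test can have many outcomes, while a bisection has two. We arrange for most pivots to carry out one step in the merging of about $\sqrt n$ sorted lists. Such a merge also describes Freudenthal's edgewise subdivision; see Edelsbrunner and Grayson [8]. Here, however, the lists must be chosen without knowledge of the zero, and they do not run out together. We therefore stop the merge early and treat the remaining vertices by ordered bisection, as in Maubach [12]. We show that the mismatch usually costs only a shear of bounded norm. Off-center barycentric subdivisions, which were used in fixed point computation by Zangwill [19], make the pieces fit together.

For the lower bound, counting the outcomes of ratio tests gives only half of the correct constant. The other half comes from the fact that, in a fixed triangulation, the entering vertex is determined by the current facet alone.

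These results concern large dimensions. Our estimates improve on $J_3$ only for $n$ far beyond the practical range, and we count pivots rather than arithmetic operations.

Section 2 describes the algorithm and states the main theorem. Section 3 constructs the triangulation, and section 4 computes its efficiency. Section 5 proves the lower bounds. Section 6 treats asymptotic and global convergence for nonlinear mappings.

## 2. The Fixed Point Algorithm and Its Cost

A *triangulation* $T$ of $R^n\times(0,1]$ is a locally finite covering by closed $(n+1)$-simplices, any two of which are disjoint or meet in a common face. Faces of dimension $n$ are *facets*. Let $\pi(x,t)=x$. The *size* of a face $\tau$ is the diameter of $\pi(\tau)$. We call $T$ *refining* if for every $\varepsilon>0$ there is a $t>0$ such that all simplices meeting $R^n\times(0,t]$ have size at most $\varepsilon$. No periodicity, arrangement in levels or regularity of shape is assumed.

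Choose $\ell_0(x)=A_0(x-x^0)$, where $A_0$ is nonsingular and $(x^0,1)$ is interior to a facet. Label each vertex by
$$L(v,t)=\begin{cases}\ell_0(v)&\text{if } t=1 \text{ or } \|v\|\ge 1/t,\\ \ell(v)&\text{otherwise,}\end{cases}$$
and extend $L$ linearly over each simplex. The algorithm starts at $(x^0,1)$ and resolves ties lexicographically. It generates an infinite sequence of distinct simplices, in which consecutive members share a facet containing a zero of $L$ [7], [18]. Let $x^k$ be the projection of the zero found by the $k$th pivot.

If $\{x^k\}$ is bounded, local finiteness implies that the sizes and heights of the generated simplices tend to zero. All their labels then eventually come from $\ell$. If $\ell$ is also continuous, every cluster point of $\{x^k\}$ is a zero of $\ell$.

Call $x\in R^n$ *generic* if it lies in the projection of no face with $n$ or fewer vertices. Almost every $x$ is generic. The vertical line over a generic $x$ descends through simplices $\sigma_1(x),\sigma_2(x),\dots$. It enters $\sigma_k(x)$ through the relative interior of a facet $\tau_{k-1}(x)$ and leaves through that of $\tau_k(x)$. These are the simplices that the algorithm generates when all labels come from one nonsingular affine mapping with zero $x$.

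Let $N_T(x,\varepsilon)$ be the number of the $\sigma_k(x)$ that have size greater than $\varepsilon$, and put
$$N_T(\varepsilon)=\int_{[0,1]^n}N_T(x,\varepsilon)\,dx .$$
The *lower and upper costs* of $T$ are
$$c_-(T)=\liminf_{\varepsilon\to0}\frac{N_T(\varepsilon)}{\log(1/\varepsilon)},\qquad c_+(T)=\limsup_{\varepsilon\to0}\frac{N_T(\varepsilon)}{\log(1/\varepsilon)}.$$
They do not depend on the norm used to measure size. In $J_3$, all $n+1$ vertices of a facet must be replaced between consecutive levels, so $c_-(J_3)\ge (n+1)/\log 2$.

**Theorem 2.1** There are absolute constants $C$ and $n_0$ such that the following hold for $n\ge n_0$.

(a) Every refining triangulation $T$ of $R^n\times(0,1]$ satisfies
$$c_-(T)\ \ge\ \frac{2n}{\log n+\log\log n+C}.$$

(b) There is a refining triangulation $T^*$ with
$$c_+(T^*)\ \le\ \frac{2n}{\log n-5\log\log n-C}.$$

From now on, $n$ is assumed to be sufficiently large.

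## 3. The Triangulation $T^*$

We first construct successive subdivisions of $R^n$ and then stack them.

Let $w$ be a point in the relative interior of a face $F$ of a triangulation of $R^n$. To *star* $F$ at $w$ is to replace each $n$-simplex containing $F$ by the simplices obtained from it by substituting $w$ for one vertex of $F$. The result is again a triangulation. We allow $F$ to be a single vertex; this leaves the triangulation of $R^n$ unchanged, but it will matter in the stacking. A *move* stars a family of faces, no two of which lie in a common simplex.

A triangulation of $R^n$ is *colored* if its vertices have colors $0,\dots,n$ and each $n$-simplex carries all the colors. We begin with the Union Jack triangulation $T_0=J_1$ of unit grid size. The color of a vertex is the number of its odd coordinates.

Set
$$m=\Big\lceil \frac n{\log^2 n}\Big\rceil,\qquad b=n+1-m,\qquad \gamma=2\sqrt{\frac{\log n}{n}},$$
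and let $K=2^h$ be the largest power of two such that
$$8K\gamma\le \frac m{n+1}. \tag{3.1}$$
Put $P=n+1+h(m-1)$. Then
$$\log K=\tfrac12\log n-\tfrac52\log\log n+O(1),\qquad P=n+O(n/\log n). \tag{3.2}$$

Divide the colors into $K$ consecutive *blocks*
$$B_j=\{i:\ a_j\le i<a_{j+1}\},\qquad a_j=\lceil (j-1)(n+1)/K\rceil .$$
A face $F$ has one *head* for each block represented in it, namely its vertex of least color in that block. Let $a(F)$ be the average of the heads, and let $\operatorname{bar}(F)$ be the barycenter of $F$. Finally, let $\delta\in(0,1)$ be a small number, to be fixed in Lemma 4.2.

**One round of subdivision.** A colored triangulation is given.

*Step 1 (merging).* For $s=n+1,n,\dots,m+1$, star every face $F$ of the given triangulation that has $s$ vertices, at the point
$$(1-\delta)\,a(F)+\delta\operatorname{bar}(F).$$
Give this point the new color $n+1-s$. Call the original vertices *active*, and give each of them a *key* equal to its old color.

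*Step 2 (bisection).* Perform the following sweep $h$ times. Call the vertices that are active at the start of the sweep *old*. For $d=n,n-1,\dots,1$, star at its midpoint every edge joining two old vertices whose keys differ by $d$. The midpoint is active and has key $n-d$. At the end of the sweep, reset the keys of the old vertices to $n$.

*Step 3 (recoloring).* For $s=m,m-1,\dots,1$, star every face $F$ spanned by $s$ active vertices, at the point
$$(1-\delta)\,u(F)+\delta\operatorname{bar}(F),$$
where $u(F)$ is the vertex of $F$ with least key. This point is not active, and it receives the new color $n+1-s$.

By the *consecutive edges* of an ordered list of points $u_0,u_1,\dots$ we mean the vectors $u_i-u_{i-1}$.

**Lemma 3.1** A round consists of $J=n+1+hn$ moves and produces a colored triangulation. Moreover:

(i) Along any nested sequence of $n$-simplices through the round, exactly $P$ moves star a face of the current simplex.

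(ii) Order the active vertices of each simplex by key. A sweep replaces their consecutive edges by the halves of these edges, up to order and sign.

(iii) The diameter of each resulting $n$-simplex is at most $1-\delta/(n+1)$ times that of the original simplex containing it.

*Proof* Step 1 is the beginning of a barycentric subdivision with displaced centers. Before the move with index $s$, each $n$-simplex has exactly $s$ original vertices, and so contains exactly one face to be starred. After Step 1, the simplices within an original simplex $F_0$ correspond to chains of faces
$$F_0\supset F_1\supset\dots\supset F_b=G,$$
where $F_k$ has $n+1-k$ vertices. The vertices of such a simplex are the points chosen in $F_0,\dots,F_{b-1}$ and the $m$ vertices of $G$.

Consider a sweep, and a simplex whose active vertices $u_0,\dots,u_{m-1}$ have strictly increasing keys in $\{0,\dots,n\}$. In each descendant, the remaining old vertices form an interval $u_i,\dots,u_j$. The unique pair with the greatest key difference is $u_i,u_j$. Hence this edge is the next to be starred, and no other edge of that descendant is starred in the same move. One end of the interval is then dropped. After $m-1$ bisections, one old vertex remains.

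The new keys increase strictly along the successive midpoints and end with this old vertex. Each consecutive edge of the new list is, up to sign, half of the edge just removed from the interval. This proves (ii).

Step 3 is a barycentric subdivision, with displaced centers, of the faces spanned by active vertices. Each of its moves stars one face of every simplex. Steps 1 and 3 supply each final simplex with the colors $0,\dots,b-1$ and $b,\dots,n$, respectively. The count in (i) is $b+h(m-1)+m=P$.

For (iii), take two vertices of a final simplex. The one with the smaller color has the form $(1-\delta)a+\delta\operatorname{bar}(F)$ with $a\in F$, and the other lies in $F$. Their distance is at most $\big(1-\delta+\delta\frac n{n+1}\big)\operatorname{diam}F$. ∎

Let $T_r$ be the result of $r$ rounds applied to $T_0$, and number all the moves consecutively. Define height functions on $R^n$ as follows. Put $\varphi_0\equiv1$. Let $\varphi_j$ be linear on each simplex present after move $j$, equal to $2^{-j}$ at the points chosen in that move, and equal to $\varphi_{j-1}$ at the other vertices.

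Suppose move $j$ stars a face of the $n$-simplex $S$ at $w$. We then form the convex hull of $(w,2^{-j})$ and the graph of $\varphi_{j-1}$ over $S$. Let $T^*$ be the collection of all these sets.

**Lemma 3.2** $T^*$ is a refining triangulation. Each of its simplices from round $r+1$ projects into a simplex of $T_r$. The vertical line over a generic point crosses exactly $P$ simplices from each round.

*Proof* Since $\varphi_{j-1}>2^{-j}$ everywhere, each set just formed is an $(n+1)$-simplex. It is exactly the region over $S$ between the graphs of $\varphi_j$ and $\varphi_{j-1}$. It meets the region $\{\varphi_{j-1}(x)\le t\le1\}$ in its top facet, which by induction is a face of the complex already built, including the graph of $\varphi_0$. Two simplices from the same move, over $S$ and $S'$, meet in their common face over $S\cap S'$. Thus after move $j$ we have a simplicial complex covering $\{\varphi_j(x)\le t\le 1\}$.

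Every vertex of $T_r$ is chosen in Step 1 or Step 3 of round $r$. Therefore
$$2^{-rJ}\le\varphi_{rJ}\le 2^{-(r-1)J}.$$
It follows that $T^*$ covers $R^n\times(0,1]$ and is locally finite. Simplices that reach small heights belong to late rounds, so Lemma 3.1(iii) shows that $T^*$ is refining. The statement on projections holds by construction, and the count follows from Lemma 3.1(i). ∎

## 4. The Efficiency of $T^*$

Let $e_1,\dots,e_n$ be the unit vectors. Let $\Delta$ be the simplex with vertices $v_0=0$ and $v_i=e_1+\dots+e_i$, where $v_i$ has color $i$. The *edge matrix* $D$ of a colored simplex has as its columns the consecutive edges, in order of color. The simplex is a translate of $D\Delta$, so its diameter is at most $\|D\|$.

A round subdivides every colored simplex as an affine image of its subdivision of $\Delta$. Index the pieces of $\Delta$ by the sequence $\alpha$ that records which vertex is replaced at each starring. There are at most $(n+1)^P$ indices, and the index set does not depend on $\delta$.

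Let $D_\alpha(\delta)$ be the edge matrix of piece $\alpha$. The formulas for the vertices are continuous in $\delta$ and make sense at $\delta=0$, although some pieces then collapse. Call $\alpha$ *good* if $D_\alpha(0)$ is nonsingular and
$$\|D_\alpha(0)\|\le 7/K,\qquad \|D_\alpha(0)^{-1}\|\le 7K .$$
The next lemma is the main step.

**Lemma 4.1** At $\delta=0$, the good pieces cover at least the fraction $1-2n^{-4}$ of the volume of $\Delta$.

*Proof* Let $y$ be uniform in $\Delta$, with barycentric coordinates $\lambda_0,\dots,\lambda_n$. Put $\Lambda_i=\sum_{l<i}\lambda_l$. Then $\Lambda_1,\dots,\Lambda_n$ are distributed as the order statistics of $n$ independent uniform variables on $[0,1]$. The empirical distribution function of such a sample deviates from the true one by more than $s$ with probability at most $2e^{-2ns^2}$ [11]. Take $s=\gamma-1/(n+1)\ge\sqrt{2(\log n)/n}$. With probability at least $1-2n^{-4}$, we obtain
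$$\Big|\Lambda_i-\frac i{n+1}\Big|\le\gamma\qquad(0\le i\le n+1). \tag{4.1}$$
We show that almost every $y$ satisfying (4.1) lies in a good piece. We identify faces of $\Delta$ with their sets of colors.

*The merge.* For $i\in B_j$, let $f_i=\lambda_{a_j}+\dots+\lambda_i$. For almost every $y$, these numbers are positive and distinct. List them as $f_{i_1}<f_{i_2}<\cdots$, and put
$$F_k=\{0,\dots,n\}\setminus\{i_1,\dots,i_k\},\qquad G=F_b,\qquad \theta=f_{i_b}.$$
One may picture the weight in every block being consumed from the left at unit speed. Color $i$ is used up at time $f_i$, and the process stops at time $\theta$.

By (4.1), the $q$th color $i$ of a block has $f_i\le q/(n+1)+2\gamma$. Each block therefore has at least $\lfloor (n+1)(1/K-6\gamma)\rfloor$ colors with $f_i\le 1/K-4\gamma$. By (3.1), their total number is at least $(n+1)(1-7K\gamma)\ge b$. Hence
$$\theta\le 1/K-4\gamma,\qquad \mu:=1-K\theta\ge4K\gamma . \tag{4.2}$$

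Let $W_j=\sum_{i\in B_j}\lambda_i$. Again by (4.1),
$$|W_1+\dots+W_j-j/K|<2\gamma . \tag{4.3}$$
Thus $W_j>1/K-4\gamma\ge\theta$, and $G$ contains the last color of every block. Each of $F_0,\dots,F_b$ therefore has $K$ heads. In passing from $F_{k-1}$ to $F_k$, the head $i_k$ is replaced by $i_k+1$, so
$$a(F_k)-a(F_{k-1})=e_{i_k+1}/K\qquad(1\le k\le b). \tag{4.4}$$

With the convention $f_{i_0}=0$, adding up the consumed weights gives
$$y=\sum_{k=0}^{b-1}K\,(f_{i_{k+1}}-f_{i_k})\,a(F_k)+\mu z, \tag{4.5}$$
where
$$z=\frac1\mu\sum_{i\in G}\min\{\lambda_i,\ f_i-\theta\}\,v_i .$$
The weight of $z$ on block $j$ is $(W_j-\theta)/\mu$. These weights sum to one, so $z$ lies in the face $G$ and (4.5) is a convex combination.

*The remainder.* By (4.2) and (4.3), the weight of $z$ on the first $j$ blocks differs from $j/K$ by at most $2\gamma/\mu\le1/(2K)$. For $a(G)$ this weight is exactly $j/K$. The $l$th coordinate of a point of $\Delta$ is one minus its weight on the colors less than $l$. If $l\in B_j$, that weight lies between the weights on the first $j-1$ and the first $j$ blocks. Consequently
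$$\|z-a(G)\|\le \frac3{2K}. \tag{4.6}$$

Write $G=\{c_0<\dots<c_{m-1}=n\}$. The consecutive edges of $G$ are
$$g_l=e_{c_{l-1}+1}+\dots+e_{c_l}\qquad(1\le l<m).$$
They are zero-one vectors with disjoint supports. Choose a piece of $G$ produced by Step 2 that contains $z$, and let $u_0,\dots,u_{m-1}$ be its vertices in order of key. By Lemma 3.1(ii), its consecutive edges are the vectors $\pm g_l/K$ in some order. In particular, $\|u_0-z\|\le1/K$. Since $u_0$ and $a(G)$ both lie in $G$, (4.6) gives
$$u_0-a(G)=\frac1K\sum_l\beta_lg_l,\qquad |\beta_l|\le\frac52 . \tag{4.7}$$

In Step 3, replace the active vertex of least key each time. At $\delta=0$ this reproduces $u_0,\dots,u_{m-1}$. We have now specified a piece $\alpha$ whose vertices at $\delta=0$, in order of color, are
$$a(F_0),\dots,a(F_{b-1}),\ u_0,\dots,u_{m-1}.$$
By (4.5), it contains $y$.

*The edge matrix.* By (4.4) and (4.7), the columns of $KD_\alpha(0)$ are, up to order and sign,
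$$e_{i_k+1}\quad(1\le k<b),\qquad e_{i_b+1}+\sum_l\beta_lg_l,\qquad g_l\quad(1\le l<m).$$
The unit vectors fall into two classes: the $e_{i_k+1}$ for $1\le k\le b$, and the $e_{c_{l-1}+1}$ for $1\le l<m$. Define matrices $U$ and $V$ by
$$Ue_{c_{l-1}+1}=g_l-e_{c_{l-1}+1},\qquad Ve_{i_b+1}=\sum_l\beta_le_{c_{l-1}+1},$$
with all other columns zero.

The matrix $U$ maps the second class into the span of the first and annihilates the first. The matrix $V$ does the reverse. Hence $U^2=V^2=0$. Each row of either matrix has at most one nonzero entry, so $\|U\|\le1$ and $\|V\|\le5/2$. For a signed permutation matrix $\Pi$, we have
$$KD_\alpha(0)=(I+U)(I+V)\Pi,\qquad (KD_\alpha(0))^{-1}=\Pi^{-1}(I-V)(I-U).$$
Both norms are at most $7$, so $\alpha$ is good. ∎

For $\delta>0$, write $D_\alpha=D_\alpha(\delta)$ and $\omega_\alpha=|\det D_\alpha|$. The $\omega_\alpha$ are the relative volumes of the pieces. They are positive and sum to one.

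**Lemma 4.2** If $\delta=\delta(n)>0$ is sufficiently small, then
$$\sum_\alpha\omega_\alpha\log\|D_\alpha\|\le\log(9/K),\qquad \sum_\alpha\omega_\alpha\log\|D_\alpha^{-1}\|\le\log(9K).$$

*Proof* By Lemma 4.1, the sum of $|\det D_\alpha(0)|$ over the good indices is at least $1-2n^{-4}$. By continuity, we can choose $\delta>0$ so that every good index satisfies $\|D_\alpha\|\le8/K$ and $\|D_\alpha^{-1}\|\le8K$, while the other indices have total weight $\omega\le n^{-2}$.

For every $\alpha$, the entries of $D_\alpha$ lie in $[-1,1]$. Hence $\|D_\alpha\|\le n$, and Cramer's rule gives $\|D_\alpha^{-1}\|\le n!/\omega_\alpha$. The first sum is therefore at most
$$(1-\omega)\log(8/K)+\omega\log n=\log(8/K)+o(1).$$
By concavity of the logarithm, the indices that are not good contribute to the second sum at most
$$\omega\log\frac{n!\,(n+1)^P}{\omega}=O\Big(\frac{\log n}n\Big).$$
The good indices contribute at most $\log(8K)$. Both assertions follow for large $n$. ∎

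We fix such a $\delta$, which completes the definition of $T^*$.

For generic $x$, let $S_r(x)$ be the simplex of $T_r$ that contains $x$. Let $M_r(x)$ be its edge matrix, and let $\xi_r(x)\in\Delta$ correspond to $x$ under the color-preserving affine map from $\Delta$ onto $S_r(x)$. If $\alpha_j$ is the index of the piece selected in round $j$, then
$$M_r=M_0D_{\alpha_1}\cdots D_{\alpha_r}, \tag{4.8}$$
and $M_0$ is a signed permutation matrix.

Let $x$ be uniform in a simplex of $T_0$. Given $\alpha_1,\dots,\alpha_r$, the point $x$ is uniform in $S_r(x)$. Hence each $\xi_r$ is uniform in $\Delta$, and the $\alpha_j$ are independent with distribution $(\omega_\alpha)$.

*Proof of Theorem 2.1(b)* The variables $-\log\|D_{\alpha_j}\|$ are independent, identically distributed and bounded. Their mean is at least $\log(K/9)>0$. Let $R$ be the first time that their partial sum reaches $\log(1/\varepsilon)$. The overshoot is bounded, so Wald's identity gives
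$$\mathbb E R\le\frac{\log(1/\varepsilon)+C_n}{\log(K/9)},$$
where $C_n$ does not depend on $\varepsilon$. By (4.8), $\operatorname{diam}S_R(x)\le\varepsilon$. Lemma 3.2 then gives $N_{T^*}(x,\varepsilon)\le PR$. The unit cube is a union of simplices of $T_0$, so
$$c_+(T^*)\le \frac P{\log(K/9)}.$$
Now apply (3.2). ∎

## 5. Lower Bounds

In this section, $|\cdot|$ is the Euclidean norm and $\log^+s=\max\{0,\log s\}$. We use the following case of an inequality of Carbery and Wright [4]. There is an absolute constant $C_0$ such that, if $x$ is uniform in a convex body of any dimension and $f$ is a nonzero polynomial of degree at most two, then
$$\operatorname{Prob}\big(|f(x)|\le \zeta^2\,\mathbb E|f|\big)\le C_0\zeta\qquad(\zeta>0). \tag{5.1}$$

The first lemma limits how much closer to the zero an entering vertex can be than the vertices already present.

**Lemma 5.1** Let $x$ be uniform in an $n$-simplex of $R^n$, let $w\in R^n$ be fixed, and let $1\le q\le n$. Let $d(x)$ be the $(q+1)$st largest of the distances from $x$ to the vertices. Then
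$$\mathbb E\log^+\frac{d(x)}{|x-w|}\ \le\ \Gamma_q:=\log\frac{5n}{\sqrt q}+C_0 .$$

*Proof* Let $u_0,\dots,u_n$ be the vertices and $c$ the barycenter. The second moments of the barycentric coordinates give
$$s^2:=\mathbb E|x-c|^2=\frac{\sum_i|u_i-c|^2}{(n+1)(n+2)}.$$
Among any $q+1$ vertices, one is therefore within $(n+2)s/\sqrt q$ of $c$. Applying this to the $q+1$ vertices farthest from $x$, we get
$$d(x)\le|x-c|+(n+2)s/\sqrt q .$$
By Jensen's inequality,
$$\mathbb E\log^+\frac{d(x)}s\le\log\Big(1+\frac{\mathbb E\,d(x)}s\Big)\le\log\Big(2+\frac{n+2}{\sqrt q}\Big)\le\log\frac{5n}{\sqrt q}.$$
Since $\mathbb E|x-w|^2\ge s^2$, inequality (5.1) with $f(x)=|x-w|^2$ gives
$$\mathbb E\log^+\frac s{|x-w|}=\int_0^\infty\operatorname{Prob}\big(|x-w|<se^{-u}\big)\,du\le C_0 .$$
Adding the two estimates proves the lemma. ∎

*Proof of Theorem 2.1(a)* Fix $q$ with $1\le q\le n$. We consider only facets $\tau$ for which $\pi(\tau)$ is an $n$-simplex. Exactly one simplex of $T$ lies immediately below such a facet. Let $w(\tau)$ be the projection of its vertex opposite $\tau$. This is the entering vertex for every generic $x\in\pi(\tau)$.

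For such an $x$, consider the $n+1$ distances from $x$ to the vertices of $\pi(\tau)$. Let $\Phi(\tau,x)$ be the sum of the logarithms of the $n+1-q$ smallest distances, and let $d(\tau,x)$ be the largest distance used in this sum. Put
$$H(\tau,x)=\log^+\frac{d(\tau,x)}{|x-w(\tau)|}.$$
Adding $w(\tau)$ to the list of vertices lowers the sum of the $n+1-q$ smallest logarithms by exactly $H(\tau,x)$. Deleting a vertex cannot lower it further. Writing $\tau_k=\tau_k(x)$, we thus have
$$\Phi(\tau_k,x)-\Phi(\tau_{k+1},x)\le H(\tau_k,x). \tag{5.2}$$

Let $\mathcal F_\varepsilon$ consist of the facets of size greater than $\varepsilon$ that project into $[0,1]^n$. Let $H_\varepsilon(x)$ be the sum of $H(\tau,x)$ over all $\tau\in\mathcal F_\varepsilon$ with $x\in\pi(\tau)$. Distinct facets crossed by a vertical line lead into distinct simplices, which are at least as large as those facets. Lemma 5.1 therefore gives
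$$\int_{[0,1]^n}H_\varepsilon(x)\,dx\ \le\ \Gamma_q\sum_{\tau\in\mathcal F_\varepsilon}\operatorname{vol}\pi(\tau)\ \le\ \Gamma_q\,N_T(\varepsilon). \tag{5.3}$$

Now let $0<\eta<1/2$, and let $x\in[\eta,1-\eta]^n$ be generic. Since $T$ is refining, there is a $k_0$ such that $\tau_k$ has size at most $\eta$ for all $k\ge k_0$. Let $k_1$ be the first $k\ge k_0$ for which the size is at most $\varepsilon$. Then $\tau_k\in\mathcal F_\varepsilon$ for $k_0\le k<k_1$. Summing (5.2) and using $H\ge0$, we get
$$H_\varepsilon(x)\ \ge\ \Phi(\tau_{k_0},x)-(n+1-q)\log(\sqrt n\,\varepsilon).$$
The first term on the right is finite and does not depend on $\varepsilon$. Hence
$$\liminf_{\varepsilon\to0}\frac{H_\varepsilon(x)}{\log(1/\varepsilon)}\ge n+1-q .$$
Fatou's lemma and (5.3) give $\Gamma_q\,c_-(T)\ge(1-2\eta)^n(n+1-q)$. Letting $\eta\to0$, we obtain
$$c_-(T)\ge\frac{n+1-q}{\log(5n/\sqrt q)+C_0}.$$
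The choice $q=\lceil n/\log n\rceil$ completes the proof. ∎

Theorem 2.1(a) concerns averages. The following bound is weaker by a factor of about two, but it holds for individual runs on nonlinear problems.

**Theorem 5.2** Fix a refining triangulation, the mapping $\ell_0$, and a locally Lipschitz mapping $g:R^n\to R^n$. For almost every $y\in R^n$, the following holds for $\ell=g-y$. If $\{x^k\}$ is bounded, then for all large $k$ the facet reached by the $k$th pivot has size greater than
$$\varepsilon_k=k^{-2/n}(n+1)^{-k/n}.$$

*Proof* The starting facet does not depend on $y$, and each pivot has at most $n+1$ outcomes. As $y$ varies, the $k$th pivot can therefore reach at most $(n+1)^k$ facets.

Fix a ball on which $g$ has Lipschitz constant $\kappa$. Suppose the facet reached projects into this ball, has size at most $\varepsilon_k$, and is labelled by $\ell$. Since it contains a zero of $L$, the point $y$ is within $\kappa\varepsilon_k$ of $g(v)$ for each projected vertex $v$. The set of such $y$ has measure at most
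$$(n+1)^k(2\kappa\varepsilon_k)^n=(2\kappa)^nk^{-2}.$$
Apply the Borel–Cantelli lemma, and exhaust $R^n$ by countably many balls. ∎

Thus, on any fixed triangulation, superlinear decrease of the simplex sizes along a bounded run can occur only for a null set of right-hand sides. Some dependence of the triangulation on the computation, as in [16], is necessary for it.

## 6. Asymptotic and Global Convergence

Let $0<p\le1$. We call $x^*$ a *regular zero of exponent $p$* if, for some nonsingular matrix $A$,
$$\ell(x)=A(x-x^*)+O(\|x-x^*\|^{1+p})\qquad\text{as }x\to x^*.$$
If the Jacobian of $\ell$ is Lipschitz and is nonsingular at the zero, as in [16], this holds with $p=1$. We shall assume that $K^p>1000$. For fixed $p$, this is true for all large $n$.

Some simplices of $T^*$ are very thin, and others shrink slowly. We must show that the algorithm is not diverted into them.

**Theorem 6.1** There is a set $X\subset R^n$, depending only on $T^*$ and having a null complement, with the following property. Let $x^*\in X$ be a regular zero of $\ell$ of exponent $p$, where $K^p>1000$. Suppose that $x^*$ is a cluster point of the sequence $\{x^k\}$ generated on $T^*$. Then from some pivot on, the algorithm generates the simplices $\sigma_j(x^*)$ in increasing order of $j$. The $k$th simplex generated has size $O\big((10/K)^{k/P}\big)$, and
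$$\|x^k-x^*\|=O\big((10/K)^{(1+p)k/P}\big).$$
Here $(10/K)^{n/P}=n^{-1/2+o(1)}$ as $n\to\infty$.

*Proof* Let $E\subset\Delta$ be the union of the convex hulls of all sets of at most $n$ vertices of the subdivision of $\Delta$ by one round. It is a finite union of polytopes of dimension less than $n$. Its $r^{-2}$-neighborhood therefore has volume $O(r^{-2})$.

Apply the Borel–Cantelli lemma to the uniform points $\xi_r$, and apply the strong law of large numbers to (4.8), using Lemma 4.2. For almost every $x$ and all sufficiently large $r$, we obtain
$$\operatorname{dist}(\xi_r,E)\ge r^{-2},\qquad \|M_r\|\le(10/K)^r,\qquad\|M_r^{-1}\|\le(10K)^r. \tag{6.1}$$
Let $X$ be the set of generic points with this property.

Write $S_r=S_r(x^*)$, let $E_r$ be the image of $E$ in $S_r$, and put $\rho_r=\operatorname{dist}(x^*,E_r)$. By (6.1), $\rho_r\ge r^{-2}(10K)^{-r}$ for large $r$. Define
$$e(v)=A^{-1}\ell(v)-(v-x^*).$$
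On $S_r$ we have $\|e(v)\|=O\big((10/K)^{(1+p)r}\big)$. Since $K^p>10^{2+p}$, there is an $r_0\ge1$ such that
$$\|e(v)\|<\rho_r\qquad(v\in S_r,\ r\ge r_0). \tag{6.2}$$
Let $Z$ consist of the simplices of $T^*$ that belong to rounds after $r_0$ and project into $S_{r_0}$. Increasing $r_0$ if necessary, we may assume that all their labels come from $\ell$.

For $s\in[0,1]$, give a vertex $(v,t)$ the auxiliary label $v-x^*+s\,e(v)$. Let $\tau$ be a face of a simplex of $Z$, and suppose it has at most $n$ vertices. We claim that zero is not in the convex hull of its auxiliary labels, for any $s$.

The simplex belongs to some round $q+1$ with $q\ge r_0$, and it projects into a simplex $S'\subset S_{r_0}$ of $T_q$. Let $r\in[r_0,q]$ be the largest index with $S'\subset S_r$. If $r=q$, then $\pi(\tau)\subset E_r$. If $r<q$, then $\pi(\tau)$ misses the interior of $S_{r+1}$, whose boundary lies in $E_r$. In both cases, $\pi(\tau)$ lies in $S_r$ and is at distance at least $\rho_r$ from $x^*$. The claim follows from (6.2).

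Now let $\tau$ be a facet of a simplex of $Z$. The set of $s$ for which zero lies in the convex hull of its auxiliary labels is closed. It is also open in $[0,1]$. Indeed, at any such $s$, the claim and Carathéodory's theorem show that the labels are affinely independent and that zero is interior to their hull. Comparing $s=0$ with $s=1$, we conclude that $\tau$ contains a zero of $L$ if and only if $x^*\in\pi(\tau)$.

Infinitely many $x^k$ lie in the interior of $S_{r_0}$, and only finitely many simplices from the first $r_0$ rounds lie over that set. The algorithm therefore generates a member of $Z$. By the preceding paragraph, this member is some $\sigma_j=\sigma_j(x^*)$, and its neighbors in the generated sequence are $\sigma_{j-1}$ and $\sigma_{j+1}$. If $\sigma_{j+1}$ preceded it, then $\sigma_{j+2}$ would precede $\sigma_{j+1}$, and so on without end. This is impossible, so the algorithm continues with $\sigma_{j+1},\sigma_{j+2},\dots$.

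By Lemma 3.2, the $k$th simplex generated projects into $S_r$ with $r=k/P+O(1)$. The bound on its size follows from (6.1). Finally, $x^k$ is a convex combination $\sum\lambda_iu_i$ of projected vertices with $\sum\lambda_i\ell(u_i)=0$. Thus
$$x^k-x^*=-\sum\lambda_ie(u_i),$$
which gives the error bound. The last assertion follows from (3.2). ∎

Multiplying labels by positive scalars does not change which faces contain zeros. The conclusions about the generated simplices and their sizes therefore remain valid if $\ell$ is multiplied by any positive function, even a discontinuous one. For example, it is enough to know the direction of $\ell(x)$.

It remains to check global convergence. We use the boundary condition of Merrill [13], in the form given in [16, section 5]:

(M) There are $\delta_0>0$, a point $y^0$, a matrix $B$ and a compact set $\Omega$ such that $A_0^TB$ is positive definite and
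$$\ell(x)^TB(y-y^0)>0\qquad\text{whenever } x\notin\Omega \text{ and } \|y-x\|\le\delta_0 .$$

**Theorem 6.2** Let $\ell$ be continuous and satisfy (M). On any translate $T^*+(u,0)$ for which $(x^0,1)$ is interior to a facet, the sequence $\{x^k\}$ is bounded and its cluster points are zeros of $\ell$. Suppose also that all zeros of $\ell$ are regular of exponent $p$, where $K^p>1000$. Then for almost every $u\in R^n$, the sequence converges to a zero at the rate given in Theorem 6.1.

*Proof* The boundedness argument follows [16, Theorem 5.1]. Choose $r_1$ so that all simplices from rounds after $r_1$ have size at most $\delta_0$.

The vertices from the first $r_1$ rounds have heights bounded away from zero. Outside a bounded set, the simplices from these rounds are labelled entirely by $\ell_0$ and contain no zero of $L$.

Consider a simplex from a later round, and let $y$ be one of its projected vertices. If $\|y\|$ exceeds a fixed bound, then every projected vertex $v$ satisfies
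$$\ell(v)^TB(y-y^0)>0\qquad\text{and}\qquad \ell_0(v)^TB(y-y^0)>0 .$$
The first inequality is part of (M). The second holds because its left side is $y^TA_0^TBy+O(\|y\|)$. All the labels then lie in an open half-space that excludes zero. Hence $\{x^k\}$ is bounded, and its cluster points are zeros by section 2.

Regular zeros are isolated, so there are at most countably many. For almost every $u$, they all lie in $X+u$, and $(x^0,1)$ is interior to a facet. The proof of Theorem 6.1 then applies to the translated triangulation at any cluster point of $\{x^k\}$. ∎

Two questions remain open. We do not know whether a cost of order $n/\log n$ is possible with simplices of uniformly bounded shape, which bisection provides (see [1], [12]). Nor do we know whether it is possible on every generic vertical line, rather than on average and almost everywhere.
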